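# Lifting and the Cover Time of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifting of a finite irreducible Markov chain splits each state into copies while preserving the ergodic flow. Chen, Lovász and Pak determined how much this can accelerate mixing. We ask how much it can accelerate covering: how soon can the lifted chain, started from its stationary distribution, visit a copy of every state?

Up to constant factors, the best expected time is the reciprocal of the minimum cut of the ergodic flow. It is at least a constant times the square root of the original cover time. Our main result is that a time-reversible lifting gains at most an absolute constant factor. This extends the cover time lower bound of Ding, Lee and Peres to arbitrary functions of finite, stationary, time-reversible chains.

## 1 Introduction

Giving a random walk some memory can make it much more efficient. Following an example of Diaconis, Holmes and Neal [6], Chen, Lovász and Pak [4] formalized this as *lifting*. They showed that the best mixing time of a lifting is governed by a multicommodity flow problem, and that time-reversible liftings gain at most a logarithmic factor. Such a gain does occur, as Hermon and Peres [8] showed by sharpening an example in [4].

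A walk used for searching or patrolling has a different task: it must visit every state. Lifting can help here too.

**Example 1.1** The random walk on an $n$-path needs $\Theta(n^2)$ steps to visit all nodes. It is a projection of the rotation of a directed $(2n-2)$-cycle, which sweeps the path in fewer than $2n$ steps.

**Example 1.2** Independent uniform samples from $\mathbb Z_n$ need about $n\log n$ steps to show every value. Let $n$ be prime, and lift this chain to pairs $(i,j)$: move from $i$ to $i+j$, and then with probability $1/n$ resample $j$ uniformly. Two consecutive positions are still independent and uniform, but all values appear in $O(n)$ expected steps.

Neither lifted chain is time-reversible, although in both examples the observed sequence has the same law as its reversal. Could a time-reversible lifting, with as many hidden states as we like, do nearly as well?

We show that it cannot. For every time-reversible chain and every time-reversible lifting, the expected time to visit a copy of each state, from a stationary start, is at least a constant times the original cover time. For unrestricted liftings of any chain, the best time is $\Theta(1/\lambda)$, where $\lambda$ is the least ergodic flow across a cut.

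The second statement follows quickly by combining the construction in [4] with the constant integrality gap for the asymmetric traveling salesman problem [13, 15]. The first is the main work of the paper.

The closest earlier result is the theorem of Ding, Lee and Peres [7], which determines the cover time of a time-reversible chain up to a constant factor. It improved the bounds of Matthews [12] and of Kahn, Kim, Lovász and Vu [10], and was sharpened by Zhai [16]. It implies that visiting *all* copies of all states takes at least a constant times the original cover time. We need an unvisited *set* of copies, which may be arbitrarily large, and the projected process is not Markov. The proof in [7] finds an unvisited state through an isomorphism theorem for local times. Ours uses a change of measure instead. Liftings have also been studied for average hitting times in patrolling [9], but I know of no earlier treatment of their optimal cover time.

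The formal statements are in section 3, and the main proof is in section 4.

## 2 Preliminaries

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

### 2.1 Cover times

Let $M$ be an irreducible chain on a set $V$ of $n\ge2$ states, with transition probabilities $p_{ij}$, stationary distribution $\pi$ and ergodic flow $Q_{ij}=\pi_ip_{ij}$. Write $\mathcal H(i,j)$ for the expected hitting time of $j$ from $i$. The *cover time* $\mathcal T$ is the expected number of steps needed to visit all states, from the worst starting state.

### 2.2 Cuts and tours

Put
$$\lambda=\min_{\emptyset\ne S\subsetneq V}Q(S,V\setminus S).$$
A *tour* is a closed walk along transitions of $M$ that visits every state. The circulation $Q/\lambda$ sends at least one unit out of every nonempty proper subset, so it is feasible for the Held–Karp relaxation of the asymmetric traveling salesman problem. Svensson, Tarnawski and Végh [13] proved that this relaxation has a bounded integrality gap. The bound of Traub and Vygen [15] gives the following.

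**Theorem 2.1** *For any nonnegative edge costs $\ell_{ij}$, there is a tour of cost at most $(22/\lambda)\sum_{i,j}Q_{ij}\ell_{ij}$.*

### 2.3 Resistance and covering

Suppose that $M$ is time-reversible. Define
$$\mathcal E(h)=\frac12\sum_{i,j}Q_{ij}(h(i)-h(j))^2,\qquad d(u,v)=\max_{h\text{ nonconstant}}\frac{|h(u)-h(v)|}{\sqrt{\mathcal E(h)}}.$$
Then $d$ is a metric, and $d^2$ is both the effective resistance for the conductances $Q_{ij}$ and the commute time [2]. Let $\Delta$ be the diameter of $(V,d)$. Talagrand's functional is
$$\gamma_2=\inf\max_{v\in V}\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal P_k(v).$$
The infimum is over successively finer partitions with $|\mathcal P_0|=1$ and $|\mathcal P_k|\le2^{2^k}$, and $\mathcal P_k(v)$ is the part containing $v$. Ding, Lee and Peres [7] proved that $\mathcal T=\Theta(\gamma_2^2)$. We use only the upper bound
$$\mathcal T\le C\gamma_2^2. \tag{1}$$

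Call nonempty sets $H_1,\dots,H_N\subseteq V$, with $N\ge2$, *$s$-separated* if their mutual distances are at least $s>0$ and their diameters are at most $s/100$. The next result is a form of Talagrand's growth theorem [14, sections 2.8–2.9, with $r=800$].

**Theorem 2.2** *Let $F$ be a nonnegative, nondecreasing function on subsets of $V$ such that*
$$F(H_1\cup\dots\cup H_N)\ge s\sqrt{\log N}+\min_iF(H_i)$$
*for all $s$ and all $s$-separated families. Then $\gamma_2\le C(F(V)+\Delta)$.*

### 2.4 Networks and thinning

A *network* on a finite set $\Omega$ consists of masses $m(z)>0$ with total $|m|\le1$, and symmetric conductances $c(z,z')\ge0$, for $z\ne z'$, forming a connected graph. Its energy $\mathcal E_c$ is defined like $\mathcal E$, with $c$ in place of $Q$.

Let $\mathbb P$ be the measure on paths $(X_s)_{0\le s\le1}$ with initial measure $m$ and jump rates $q(z,z')=c(z,z')/m(z)$. It is stationary and has total mass $|m|$. We write $\mathbb E$ for integration against it. By the Feynman–Kac formula and the spectral theorem,
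$$\sum_z\Psi(z)h(z)^2m(z)\le\mathcal E_c(h)\ \text{ for all }h
\quad\Longrightarrow\quad
\mathbb E\exp\int_0^1\Psi(X_s)\,ds\le1. \tag{2}$$

A *thinning* is a pair of functions $g:\Omega\to[0,1]$ and $\theta:\Omega^2\to[0,1]$. It defines a path measure $\mathbb P'$ with initial measure $gm$ and rates $q\theta$. For $B\subseteq\Omega$, put
$$Z_B=\prod_{\text{jumps }z\to z'\in B}\theta(z,z')\cdot\exp\int_0^1\sum_{z'\in B}q(X_s,z')(1-\theta(X_s,z'))\,ds,$$
$$I_B=\int_0^1\sum_{z'\in B}q(X_s,z')(1-\theta(X_s,z'))^2\,ds.$$
Note that jumps are classified by their destination, and that $Z_\Omega=Z_BZ_{\Omega\setminus B}$.

**Lemma 2.3** *(a) $d\mathbb P'/d\mathbb P=g(X_0)Z_\Omega$.*

*(b) If $Z$ and $Z'$ belong to two thinnings and $B\cap B'=\emptyset$, then $\mathbb E[Z_BZ'_{B'}]=|m|$.*

*(c) For $u>0$, $\mathbb P'(Z_B>e^{2u},\ I_B\le u)\le e^{-u}$.*

*Proof.* Part (a) is the usual likelihood ratio for jump processes. In (b), the product is the likelihood ratio for thinning the jumps into $B$ by the first rule and those into $B'$ by the second.

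For (c), use $(1-\theta)-(1-\theta)^2=\theta(1-\theta)$. This shows that $Z_Be^{-I_B}$ is the likelihood ratio, relative to $\mathbb P'$, for thinning the jumps into $B$ a second time. Its $\mathbb P'$-integral is at most 1, and Markov's inequality applies. □

## 3 Lifting and covering

As in [4], a finite irreducible chain $\widehat M$ on $\widehat V$ is a *lifting* of $M$ if there is a map $f:\widehat V\to V$ with
$$\widehat Q(f^{-1}(i),f^{-1}(j))=Q_{ij}\qquad(i,j\in V).$$
The elements of $f^{-1}(i)$ are the *copies* of $i$. Let $\widehat{\mathcal T}$ be the expected number of steps until $\widehat M$, started from its stationary distribution, has visited a copy of every state. Lower bounds on $\widehat{\mathcal T}$ hold all the more for the worst starting state.

**Theorem 3.1** *For every chain $M$ and every lifting,*
$$\widehat{\mathcal T}\ge\frac1{4\lambda}\ge\frac{\sqrt{\mathcal T}}{19}.$$

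*Proof.* At each step, the projected walk crosses a given minimum cut with probability $2\lambda$. It therefore covers $V$ within $t$ steps with probability at most $2\lambda t$. Hence
$$\widehat{\mathcal T}\ge\sum_{t\ge0}(1-2\lambda t)_+\ge\frac1{4\lambda}.$$

Now apply Theorem 2.1 with costs $\ell_{ij}=\mathcal H(j,i)$. The mean return time to $i$ is $1/\pi_i$, so $\sum Q_{ij}\mathcal H(j,i)=n-1$. Waiting for the states of the resulting tour in reverse order gives $\mathcal T\le22(n-1)/\lambda$. Since $\lambda\le1/n$, this is at most $22/\lambda^2$. □

Example 1.1 shows that the square root cannot be improved.

### 3.1 Optimal lifting

**Theorem 3.2** *For every chain $M$,*
$$\frac1{4\lambda}\le\inf\widehat{\mathcal T}\le\frac{176}{\lambda},$$
*where the infimum is over all liftings. Some lifting satisfies the upper bound from every starting state.*

*Proof.* We adapt the construction in [4], with tours in place of paths.

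The vector $22Q/\lambda$ dominates a convex combination of edge-count vectors of tours. Otherwise a separating hyperplane would give nonnegative costs violating Theorem 2.1 (cf. [3]). The mean length of these tours is at most $22/\lambda$. Put $T=44/\lambda$, discard the tours longer than $T$, and renormalize. We obtain tours $R_r$ with weights $w_r$ summing to 1, which use each edge $ij$ at most $TQ_{ij}$ times on average.

For each $i$ and $r$, attach at $i$ a directed cycle that projects onto $R_r$ and whose other nodes are new. Give its edges flow $\pi_iw_r/(2T)$, and subtract the projected flow from the old edges. Every old edge keeps at least half its flow, so this defines an irreducible lifting.

At an old state, the chain enters a new cycle with probability at least $1/(2T)$. From any start, it reaches an old state within $T$ steps, enters a cycle after at most $2T$ further steps on average, and then covers $V$ within $T$ steps. □

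For the random walk on a graph with edge set $E$ and edge-connectivity $k$, the optimum is thus $\Theta(|E|/k)$. On the $\sqrt n\times\sqrt n$ torus it is $\Theta(n)$, while $\mathcal T=\Theta(n\log^2n)$ [5].

### 3.2 Reversible lifting

**Theorem 3.3** *There is an absolute constant $C$ such that, for every time-reversible chain $M$ and every time-reversible lifting of it,*
$$\mathcal T\le C\,\widehat{\mathcal T}.$$

So among time-reversible liftings, the trivial one is optimal up to a constant factor.

Any function on the states of a time-reversible chain exhibits it as a lifting of a time-reversible chain on the set of values. Aldous [1] proved that such a chain on $n$ states has cover time $\Omega(n\log n)$. Hence:

**Corollary 3.4** *Let $(X_t)$ be a finite, irreducible, stationary, time-reversible chain, and let $f$ take exactly $n\ge2$ values on its states. The expected time until $f(X_t)$ has taken all of them is at least $(n\log n)/C$.*

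## 4 Proof of Theorem 3.3

We first find a tree of nested regions in $V$. We then modify the lifted chain so that it is repelled from the regions along a random branch. Since there are many branches, the modification is hard to detect. Repeating it eventually makes some region inaccessible.

Separated trees are used in [7]. Reversible changes of measure appear in lower bounds for avoidance probabilities [11], and truncated second moments over nested regions appear in [5]. The additional step needed for liftings is Case 2 of Lemma 4.2.

Throughout, $c_0=2^{-13}e^{-4}$, and $K$ is the absolute constant defined by $e^{-c_0K/2}=1/32$.

### 4.1 Nested systems

A *nested system* on a finite set $\Omega$ is a finite rooted tree with the following data. Each internal node $x$ carries numbers $a_x>0$ and $b_x\ge K$. Each non-root node $y$ carries a function $\xi_y:\Omega\to[0,1]$. Write
$$D_y=\{\xi_y>0\},\qquad U_y=\{\xi_y=1\},\qquad U_{\rm root}=\Omega.$$
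We require:

- **(N1)** An internal node $x$ has at least $e^{b_x}/2$ children, and $b_y\ge4b_x$ for each internal child $y$.
- **(N2)** The sets $D_y$ of the children of $x$ are disjoint subsets of $U_x$, and every $U_y$ is nonempty.
- **(N3)** The numbers $a$ have the same sum $A_x$ along every path from $x$ down to a leaf.

The *weight* of the system is $A_{\rm root}$. A one-node tree has weight 0.

**Lemma 4.1** *Every time-reversible chain has a nested system on $V$ whose weight $A$ satisfies $\gamma_2\le C(A+\Delta)$, and in which*
$$\mathcal E(\xi_y)\le80\,b_x/a_x^2\quad\text{whenever $y$ is a child of $x$.} \tag{3}$$

*Proof.* Consider trees of nonempty sets $H_x$ in which the $N_x$ children of each internal node form an $s_x$-separated family of subsets of $H_x$. The *value* of such a tree is the minimum, over root-to-leaf paths, of $\sum s_x\sqrt{\log N_x}$. Let $F(H)$ be the largest value of a tree whose root is contained in $H$, with $F(\emptyset)=0$. Joining trees under a common root verifies the hypothesis of Theorem 2.2, so $\gamma_2\le C(F(V)+\Delta)$.

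Take a tree of value $F(V)$, and put $b_x=\log N_x$. The scales $s_x$ are at most $\Delta$ and fall by a factor of at least 100 at each level. Working down from the root, keep an internal node $x$ if $b_x\ge K$ and $b_x$ is at least four times the value of $b$ at its last kept ancestor, if there is one. Otherwise replace the subtree at $x$ by the subtree at one of its children. Separation is preserved.

Along a surviving path, the nodes skipped before the first kept node contribute at most $2\Delta\sqrt K$. Those skipped after a kept node $x$, and before the next, contribute at most $(2/99)s_x\sqrt{b_x}$. So the new tree has a value $A$ with
$$F(V)\le2A+2\Delta\sqrt K.$$
If it has one node, we are done.

We now construct the functions, again from the root down. For $v\notin B$, let $\operatorname{cap}(v,B)$ be the least energy of a function that is 1 at $v$ and 0 on $B$. Taking the minimum of two such functions, with values in $[0,1]$, shows that this is subadditive in $B$. At each internal node $x$ we maintain
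$$H_x\subseteq U_x,\qquad \operatorname{cap}(v,V\setminus U_x)\le s_x^{-2}\quad(v\in H_x). \tag{4}$$
This is trivial at the root.

Choose $v_y\in H_y$ for each child $y$ of $x$, and let $B_y$ consist of the other chosen points. As in [7], reduce the electrical network to the chosen points, obtaining conductances $\tilde c_{yy'}$. Foster's identity gives
$$\sum_{\{y,y'\}}\tilde c_{yy'}\,d(v_y,v_{y'})^2=N_x-1.$$
Also $\operatorname{cap}(v_y,B_y)=\sum_{y'\ne y}\tilde c_{yy'}$. Hence at least half the children have $\operatorname{cap}(v_y,B_y)\le4/s_x^2$. Delete the others, with their subtrees.

For a remaining child $y$, let $\varphi_y(u)$ be the probability that $M$, started at $u$, hits $v_y$ before $B_y\cup(V\setminus U_x)$. By subadditivity and (4), $\mathcal E(\varphi_y)\le5/s_x^2$. Define
$$\xi_y=\min\{1,(4\varphi_y-2)_+\}.$$
Then $\mathcal E(\xi_y)\le80/s_x^2$. The sets $D_y=\{\varphi_y>1/2\}$ lie in $U_x$, and they are disjoint because $\sum_y\varphi_y\le1$.

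For $v\in H_y$ we have
$$1-\varphi_y(v)\le d(v,v_y)\sqrt{\mathcal E(\varphi_y)}<1/20.$$
Thus $v\in U_y=\{\varphi_y\ge3/4\}$. The test function $\min\{1,5(\varphi_y-3/4)_+\}$ gives $\operatorname{cap}(v,V\setminus U_y)\le125/s_x^2$. If $y$ is internal, this is at most $s_y^{-2}$, so (4) persists.

Finally, set $a_x=s_x\sqrt{b_x}$. On each path, find the first node at which the partial sum reaches $A$. Lower its $a_x$ to make the sum exactly $A$, and make its children leaves. This gives (N3) and preserves (3). □

### 4.2 The probability of visiting all regions

Fix a nested system on $\Omega$. Let $\mathcal V$ be the event that the path visits every set $U_y$.

A *random branch* from $x$ is a path $x=y_0,y_1,\dots$ to a leaf, obtained by choosing children uniformly. We write $\mathsf E$ for the average over this choice. For $k\ge1$, abbreviate
$$a_k=a_{y_{k-1}},\qquad b_k=b_{y_{k-1}},\qquad \xi_k=\xi_{y_k},\qquad D_k=D_{y_k}.$$
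For conductances $c$, define
$$W_x(c)=\mathsf E\sum_{k\ge1}\frac{a_k^3}{b_k}\,\mathcal E_c(\xi_k),$$
with $W_x(c)=0$ at leaves.

**Lemma 4.2** *There is an absolute constant $C_*$ such that, for every internal node $x$ and every network $(m,c)$ on $\Omega$,*
$$\mathbb P(\mathcal V)\le C_*\sqrt{W_x(c)/A_x^3}+8e^{-c_0b_x/2}.$$

*Proof.* We use induction on the height of $x$, for all networks at once. Write $A=A_x$ and $b=b_x$.

Stop a random branch at the first $\tau$ with $a_1+\dots+a_\tau\ge A/4$, and put $y=y_\tau$. No possible value of $y$ is a proper ancestor of another. Set
$$\eta_k=\mathcal E_c(\xi_k),\qquad w=\sum_{k\le\tau}a_k^3\eta_k/b_k.$$
Each $\eta_k$ is positive, since the network is connected and $\xi_k$ is nonconstant. By definition,
$$W_x(c)=\mathsf E\,[\,w+W_y(c)\,]. \tag{5}$$

For each $y$ we shall construct a thinning with $g=1$ outside $D_1$ and $\theta(z,z')=1$ for $z'\notin D_1$. Denote its path measure by $\mathbb P_y$ and its likelihood factors by $Z^y_B$. Put $B_k=\Omega\setminus D_{k+1}$ for $0\le k<\tau$, and $B_\tau=\Omega$. Define the event
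$$G_y=\{Z^y_{B_k}\le e^{b_k/4}\text{ for }1\le k\le\tau\}.$$
The thinning will satisfy
$$\mathbb P_y(G_y^c)\le C_1w/A^3+4e^{-c_0b}, \tag{6}$$
$$\mathbb P_y(\mathcal V)\le\tfrac12C_*\sqrt{W_y(c)/A^3}+4e^{-c_0b/2}, \tag{7}$$
where $C_1$ is an absolute constant that does not depend on $C_*$.

*Case 1: $a_\tau\ge A/4$.* Here we shut the chain out of $U_y$. Take
$$g=(1-\xi_\tau)^2,\qquad \theta(z,z')=\min\{1,g(z')/g(z)\},$$
with $\theta(z,z')=1$ if $g(z)=0$. The thinned chain satisfies detailed balance with respect to $gm$ and never visits $U_y$. So $\mathbb P_y(\mathcal V)=0$, which gives (7).

Only jumps into $D_\tau$ are affected, so $Z^y_{B_k}=1$ for $k<\tau$. For $0\le h'<h$ we have $h^2(1-h'^2/h^2)^2\le4(h-h')^2$. Stationarity therefore gives $\mathbb E_yI_\Omega\le4\eta_\tau$. By Markov's inequality and Lemma 2.3(c) with $u=b_\tau/8$,
$$\mathbb P_y(G_y^c)\le32\eta_\tau/b_\tau+e^{-b_\tau/8}.$$
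Since $\eta_\tau/b_\tau\le64w/A^3$, this proves (6).

*Case 2: $a_\tau<A/4$.* Now $y$ is internal and $A_y>A/2$. We reduce $W_y$ by a constant factor and spread the cost over the levels $1,\dots,\tau$. A separate use of Markov's inequality at each level would lose a factor of $\tau$. To avoid this, we choose the thinning so that one random variable controls all levels.

Define a probability measure $\nu$ by
$$\nu(z)=\frac1{W_y(c)}\,\mathsf E\Big[\sum_{k>\tau}\frac{a_k^3}{b_k}\sum_{z'}c(z,z')(\xi_k(z)-\xi_k(z'))_+^2\ \Big|\ y\Big].$$
It is supported on $U_y$, where $\xi_1,\dots,\xi_\tau$ all equal 1.

For $k\le\tau$, put $\kappa_k=10^4\eta_k$. Let $\zeta_k$ minimize
$$\mathcal E_c(\zeta)+\kappa_k\int(1-\zeta)^2\,d\nu$$
among functions vanishing outside $D_k$. By truncation, $0\le\zeta_k\le1$. Comparison with $\xi_k$ and the Cauchy–Schwarz inequality give
$$\int(1-\zeta_k)\,d\nu\le1/100. \tag{8}$$

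Put $\Gamma_k(z)=\sum_{z'}c(z,z')(\zeta_k(z)-\zeta_k(z'))^2$. We claim the Caccioppoli-type inequality
$$\sum_z\Gamma_k(z)h(z)^2\le8\mathcal E_c(h)+\kappa_k\int h^2\,d\nu\qquad\text{for all }h. \tag{9}$$
To prove it, drop the index $k$ and vary $\zeta$ in the direction $\zeta h^2$. For the bilinear form associated with $\mathcal E_c$, this gives
$$\mathcal E_c(\zeta,\zeta h^2)=\kappa\int\zeta(1-\zeta)h^2\,d\nu\le\frac\kappa4\int h^2\,d\nu.$$
On an edge, with primes denoting values at the other end,
$$
\begin{aligned}
(\zeta-\zeta')(\zeta h^2-\zeta'h'^2)
&=(\zeta-\zeta')^2\,\frac{h^2+h'^2}{2}+(\zeta-\zeta')\,\frac{\zeta+\zeta'}2\,(h^2-h'^2)\\
&\ge\tfrac14(\zeta-\zeta')^2(h^2+h'^2)-2(h-h')^2.
\end{aligned}
$$
Multiplying by the conductance and summing over edges proves (9).

Now set
$$S=\sum_{k\le\tau}\sqrt{b_k/\eta_k},\qquad \delta_k=\frac4S\sqrt{b_k/\eta_k},$$
so that $\sum\delta_k=4$. Hölder's inequality gives $A/4\le\sum_{k\le\tau}a_k\le w^{1/3}S^{2/3}$, whence
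$$S^{-2}\le64w/A^3. \tag{10}$$
Our thinning is
$$g=\exp\Big(-\sum_{k\le\tau}\delta_k\zeta_k\Big),\qquad
\theta(z,z')=\exp\Big(-\sum_{k\le\tau}\delta_k(\zeta_k(z')-\zeta_k(z))_+\Big).$$
Then $\mathbb P_y$ is the path measure of the network with masses $gm$ and conductances
$$c_y(z,z')=c(z,z')\exp\Big(-\sum_{k\le\tau}\delta_k\max\{\zeta_k(z),\zeta_k(z')\}\Big).$$
These satisfy $e^{-4}c(z,z')\le c_y(z,z')\le g(z)c(z,z')$.

By convexity, $g\le e^{-4}+\frac14\sum_k\delta_k(1-\zeta_k)$. So (8) gives
$$W_y(c_y)\le W_y(c)\int g\,d\nu\le\Big(e^{-4}+\frac1{100}\Big)W_y(c)\le\frac{W_y(c)}{32}.$$
Apply the induction hypothesis to $y$ and the network $(gm,c_y)$. Since $A_y>A/2$ and $b_y\ge4b$, this proves (7).

For (6), define
$$L_k=\int_0^1\frac{\Gamma_k(X_s)}{m(X_s)}\,ds,\qquad J=\int_0^1\frac{\nu(X_s)}{m(X_s)}\,ds.$$
By (9) and $e^{-4}\le g\le1$, every $h$ satisfies
$$\frac{e^{-4}}8\sum_z\big(\Gamma_k(z)-e^4\kappa_k\nu(z)\big)g(z)h(z)^2\le e^{-4}\mathcal E_c(h)\le\mathcal E_{c_y}(h).$$
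Applying (2) to the new network, followed by Markov's inequality, gives
$$\mathbb P_y\big(L_k-e^4\kappa_kJ>b_k/1024\big)\le e^{-c_0b_k}. \tag{11}$$
Outside the event in (11), the bounds $\delta_k\le4$ and $\delta_k^2\kappa_k=16\cdot10^4\,b_k/S^2$ yield
$$\delta_k^2L_k\le b_k\Big(\frac1{64}+\frac{16\cdot10^4e^4J}{S^2}\Big).$$
The last bracket does not depend on $k$, and $\mathbb E_yJ=\int g\,d\nu\le1$. Consequently
$$\delta_k^2L_k\le b_k/32\quad\text{for all }k\le\tau, \tag{12}$$
except on a set of $\mathbb P_y$-measure at most $C/S^2+\sum_ke^{-c_0b_k}$.

If $z'\in B_k$, then $\zeta_j(z')=0$ for $k<j\le\tau$. Hence $1-\theta(z,z')\le\sum_{j\le k}\delta_j|\zeta_j(z')-\zeta_j(z)|$. When (12) holds, Minkowski's inequality and (N1) give
$$\sqrt{I_{B_k}}\le\sum_{j\le k}\delta_j\sqrt{L_j}\le\sum_{j\le k}\sqrt{b_j/32}\le\sqrt{b_k/8}.$$
By Lemma 2.3(c),
$$\mathbb P_y(G_y^c)\le C/S^2+\sum_{k\le\tau}\big(e^{-c_0b_k}+e^{-b_k/8}\big).$$
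Since $b_k\ge4^{k-1}b$, this and (10) prove (6).

*Averaging over the branch.* Put $Y=\mathsf E\,[\mathbf 1_{G_y}\,d\mathbb P_y/d\mathbb P]$. We show that $Y$ is close to 1.

Take two independent stopped branches, ending at $y$ and $y'$, and suppose their last common node is $y_k$. If $k=0$, the two thinnings affect jumps into disjoint sets, so $\mathbb E[Z^y_\Omega Z^{y'}_\Omega]=|m|$.

If $k\ge1$ and $y\ne y'$, let $D$ and $D'$ be their disjoint regions at level $k+1$. On $G_y\cap G_{y'}$,
$$Z^y_\Omega Z^{y'}_\Omega\le e^{b_k/2}Z^y_DZ^{y'}_{D'}.$$
By Lemma 2.3(b), the integral of the left side over this event is at most $e^{b_k/2}$. If $y=y'$, the same bound is immediate from the definition of $G_y$.

Given the first branch, the second passes through $y_k$ with probability at most $2e^{-b_k}$. Since $g\le1$, we obtain
$$\mathbb EY^2\le|m|+\mathsf E\sum_{k\le\tau}2e^{-b_k/2}\le|m|+4e^{-b/2}.$$

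The total mass of $\mathbb P_y$ is at least $|m|-m(D_1)$, and $\mathsf E\,m(D_1)\le2e^{-b}$ by disjointness. With $p=\mathsf E\,\mathbb P_y(G_y^c)$, it follows that $\mathbb EY\ge|m|-2e^{-b}-p$. By (5) and (6),
$$\mathbb E(Y-1)^2\le8e^{-b/2}+2p\le2C_1W_x(c)/A^3+16e^{-c_0b}.$$
Finally, (5), (7) and Jensen's inequality give
$$
\begin{aligned}
\mathbb P(\mathcal V)&\le\mathsf E\,\mathbb P_y(\mathcal V)+\mathbb E|Y-1|\\
&\le\Big(\tfrac12C_*+\sqrt{2C_1}\Big)\sqrt{W_x(c)/A^3}+8e^{-c_0b/2}.
\end{aligned}
$$
The choice $C_*=2\sqrt{2C_1}$ closes the induction. When all children of $x$ are leaves, only Case 1 occurs, so the base case is included. □

### 4.3 Completing the proof

Take the nested system of Lemma 4.1, of weight $A$. By (1),
$$\mathcal T\le C(A^2+\Delta^2).$$
We bound both terms by $C\widehat{\mathcal T}$. We use the fact that pulling a function back from $V$ to $\widehat V$ preserves its mean and its energy.

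First choose $u,v$ at distance $\Delta$, and $h$ with $h(u)=0$, $h(v)=1$ and $\mathcal E(h)=\Delta^{-2}$. Exchanging $u$ with $v$ and $h$ with $1-h$ if necessary, assume that $h$ has mean at least $1/2$. Let $\psi(z)$ be the expected time for $\widehat M$ to reach $f^{-1}(u)$ from $z$. The equations for hitting times give $\widehat{\mathcal E}(\psi,\chi)=\widehat\pi(\chi)$ for every $\chi$ vanishing on $f^{-1}(u)$. Apply this with $\chi=h\circ f$ and with $\chi=\psi$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\widehat{\mathcal E}(\psi)\,\Delta^{-2}=\widehat\pi(\psi)\,\Delta^{-2}\le\widehat{\mathcal T}\Delta^{-2}.$$

Next suppose $A>0$, and pull the nested system back to $\widehat V$. Take the network with $m=\widehat\pi$ and $c=t\widehat Q$ off the diagonal. These conductances are symmetric because $\widehat M$ is time-reversible. The path measure describes the stationary lifted chain run for time $t$, with steps at the times of a rate-one Poisson process.

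By (3), $W_{\rm root}(c)\le80tA$. Visiting a copy of every state implies $\mathcal V$, so Lemma 4.2 bounds its probability by
$$C_*\sqrt{80t}/A+1/4.$$
For $t=A^2/(1280C_*^2)$ this equals $1/2$. The expected covering time is the same in continuous and discrete time, so $\widehat{\mathcal T}\ge t/2$. This proves Theorem 3.3. □

## 5 Concluding remarks

Theorem 3.3 fails if the designer of the lifting may choose the starting state. Attach to $M$ an undirected path that projects onto a walk around a spanning tree. Give it very small flows, taken from the old edges, that double at each step toward the point of attachment. From the free end, the lifted chain drifts along the path and covers $V$ in $O(n)$ expected steps.

The constant in Theorem 3.3 is large, and its best value remains open. When hitting times are negligible compared with the cover time, the Gaussian free field gives the cover time asymptotically [16]. In that regime, can a time-reversible lifting save a fixed positive fraction of the time?
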